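# THE BIT COMPLEXITY OF MATRIX BALANCING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an irreducible nonnegative $n\times n$ matrix with zero diagonal and $m$ positive entries, given in binary floating point. Let $v$ be the ratio of its smallest positive entry to the sum of its entries, and let $L=\log_2(\frac{4n}{\varepsilon}\log_2\frac1v)$. Kalantari, Khachiyan and Shokoufandeh balanced $A$ to relative error $\varepsilon$ with $O(n^2mL)$ arithmetic operations on long numbers. We do so with $mL\log^{O(1)}(nL)$ expected *bit* operations. The proof is a deterministic reduction to minimum cost flow problems with polynomially bounded data, which we solve by a recent algorithm of Wice. For $\varepsilon\le n^{-6}$ the bound is optimal up to the logarithmic factor, since an algorithm that never errs must read $\Omega(mL)$ digits in the worst case. We also show that, in exact real arithmetic with exponentials and logarithms, every entry of the balancing matrix can be found to relative error $O(\varepsilon)$ in $mn\log^{O(1)}n+O(n^\omega\log\log\frac4\varepsilon)$ expected operations, whatever the entries of $A$. Here $\omega$ is a matrix multiplication exponent.

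**Keywords:** Matrix Balancing, Bit Complexity, Minimum Cost Flow, Laplacian Systems, Newton's Method.

## 1. Introduction.

To *balance* a nonnegative $n\times n$ matrix $A=(a_{ij})$, $n\ge2$, is to find a positive diagonal matrix $X$ such that each row of $XAX^{-1}$ has the same sum as the column with the same index. Osborne [20] introduced this operation as a preconditioner for eigenvalue computations.

The diagonal of $A$ plays no role, so we take it to be zero. We assume throughout that the graph $G_A=(V,E)$, where $E=\{(i,j):a_{ij}>0\}$, is strongly connected. A balancing matrix $X^*=\mathrm{diag}(e^{w_i^*})$ then exists and is unique up to a scalar factor [12, 20]. Write $X=\mathrm{diag}(e^{w_i})$ and $\mathrm{osc}(u)=\max_iu_i-\min_iu_i$. For $\varepsilon\in(0,1)$ put

$$m=|E|,\qquad \sigma=\sum_{e\in E}a_e,\qquad v=\frac{\min_{e\in E}a_e}{\sigma},\qquad L=\log_2\Big(\frac{4n}{\varepsilon}\log_2\frac1v\Big).$$

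**Definition 1** ([15]). The *absolute error* of $X$ is $\|XAX^{-1}\mathbf 1-X^{-1}A^TX\mathbf 1\|_2$. Its *relative error* is this quantity divided by $\mathbf 1^TXAX^{-1}\mathbf 1$.

**Definition 2.** The *forward error* of $X$ is $\mathrm{osc}(w-w^*)$.

A forward error of $\varepsilon$ puts every entry of $XAX^{-1}$, however small, within a factor $e^\varepsilon$ of its exactly balanced value.

Kalantari, Khachiyan and Shokoufandeh [15, Theorem 5] obtained relative error $\varepsilon$ and absolute error $e\sigma\varepsilon$ in $O(n^2mL)$ arithmetic operations on $O(\log\frac{n}{\varepsilon v})$-bit numbers. Later work took two directions. One analyzes Osborne's iteration [4, 7, 21, 22]. For Definition 1 it has reached $O(m\varepsilon^{-1}\min\{\varepsilon^{-1},d\}\log\frac1v)$ operations, where $d$ is the diameter of $G_A$.

The other direction seeks high accuracy. Up to logarithmic factors, Cohen, Mądry, Tsipras and Vladu [9] proved the bounds $m^{3/2}\log\frac1{\varepsilon v}$ and $m\,\mathrm{osc}(w^*)\log^2\frac1{\varepsilon v}$; see also Allen-Zhu et al. [3]. The convex flow algorithms of Chen et al. [8] and van den Brand et al. [5] solve entropy problems such as matrix scaling in time $m^{1+o(1)}$, for quasi-polynomially bounded data and accuracy. In a December 2026 preprint, Wice [26] solved linear minimum cost flow in expected time $m$ times a power of the logarithm of the size and the data. For the related problem of scaling to prescribed row and column sums, operation counts that are independent of the entries and linear in $\log\frac1\varepsilon$ appear in [10, 16].

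A method that gains a few digits per iteration and keeps its iterate to full precision spends order $mL^2$ bit operations, even if each iteration takes only $O(m)$ arithmetic operations. We show that nearly $mL$ suffice.

The positive entries are given as $a_e=\alpha_e2^{-k_e}$. Here $\alpha_e\in[1,2)$ is a binary fraction, of which we read only the leading digits, and $k_e\ge0$ is an integer in binary. A common factor is irrelevant, so we assume $\min_ek_e=0$. Each $k_e$ then has $O(L)$ digits. We count bit operations on a random access machine. Our main result (Theorem 5) is the following.

*A vector $w$ for which $X$ has relative error at most $\varepsilon$ and absolute error at most $\sigma\varepsilon$ can be computed in $mL\log^{O(1)}(nL)$ expected bit operations, or deterministically in $m^{1+o(1)}L\log^{O(1)}L$ bit operations.*

In Theorem 6 we prove a matching lower bound.

*For $n\ge4$ and $\varepsilon\le n^{-6}$, an algorithm that always achieves relative error $\varepsilon$ must read $\Omega(mL)$ input digits in the worst case.*

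If only operations are counted, the dependence on $v$ can be removed and the dependence on $\varepsilon$ reduced exponentially. Let $\omega>2$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. In Theorem 7 we prove the following.

*In exact real arithmetic with $\exp$ and $\ln$, forward error $\varepsilon$ can be achieved in $mn\log^{O(1)}n+O(n^\omega\log\log\frac4\varepsilon)$ expected operations.*

We know of no earlier bit bound that is nearly linear in $m$ and $L$ together, and of no earlier bound that is both independent of the entries and doubly logarithmic in $1/\varepsilon$. The nearly linear cost of a single flow problem is imported from [26], or from [5] in the deterministic case. Our contribution is the reduction. Its flow problems contain only $O(\log n)$-digit numbers, however small $\varepsilon$ and $v$ may be.

The reduction adapts several known devices:

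- piecewise linear approximation of convex network problems [2, 13] and iterative refinement [1];
- cost scaling for cycle means [19];
- contraction of arcs that carry a large flow [18];
- maximum weight bases [17] and the division of weights into layers [25];
- lifting of linear solutions [11], in the divide and conquer form of relaxed arithmetic [14].

Section 2 gives certificates of accuracy, and Section 3 solves low precision problems by flows. Section 4 combines low precision solutions into a starting point for Newton's method. Section 5 computes a Newton step in nearly linear bit complexity. Section 6 proves the three results above.

## 2. Characterization of Nearly Optimal Scalings.

Since we shall contract edges, we work with a strongly connected multigraph that has at most $n$ vertices and $m$ edges, and real weights $c_e$. For $G_A$ the weights are $\ln a_e$. Define the incidence matrix $B$ by $(Bw)_e=w_i-w_j$ for $e=(i,j)$, and put

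$$b_e(w)=\exp\big(c_e+(Bw)_e\big),\qquad F(w)=\sum_eb_e(w).$$

Regard $b(w)$ as a flow. Its vector of net outflows is $B^Tb(w)=\nabla F(w)$. Thus $w^*$ balances the graph exactly when it minimizes $F$, and $b(w^*)$ is then a circulation. Let $F^*=F(w^*)$.

Let $T$ be a spanning tree, with directions ignored, and let $B_T$ consist of its rows of $B$. Then $B=PB_T$, where row $e$ of the *path matrix* $P$ is the signed incidence vector of the tree path joining the ends of $e$. Put $g(w)=P^Tb(w)$. For $k\in T$, the number $g_k(w)$ is the net flow across the fundamental cut of $k$, and

$$\nabla F(w)=B_T^Tg(w).\tag{2.1}$$

**Theorem 1.** (i) *Suppose that for every nonempty proper vertex set $U$, the ratio of the flow $b(w)$ leaving $U$ to the flow entering $U$ lies in $[e^{-2\delta},e^{2\delta}]$. Then $\mathrm{osc}(w-w^*)\le(n-1)\delta$.*

(ii) *If $\delta\le\frac12$ and $|g_k(w)|\le\delta\,b_k(w)$ for all $k\in T$, then $\mathrm{osc}(w-w^*)\le2n\delta$.*

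**Proof.** (i) Otherwise two consecutive values in the sorted list of coordinates of $w-w^*$ differ by more than $\delta$. Let $U$ be the set of vertices above this gap. Edges leaving $U$ have $b_e(w)>e^\delta b_e(w^*)$, and edges entering $U$ have $b_e(w)<e^{-\delta}b_e(w^*)$. Since $b(w^*)$ is a circulation, the ratio for $U$ exceeds $e^{2\delta}$, a contradiction.

(ii) By (2.1), subtracting $g_k(w)$ from the flow on each tree edge $k$ yields a circulation. This changes each flow by a factor in $[e^{-2\delta},e^{2\delta}]$. Hence (i) applies with $2\delta$ in place of $\delta$. □

The next lemma is an $\ell_1$ counterpart of [15, Theorem 3].

**Lemma 1.** $\|b(w)-b(w^*)\|_1\le2\sqrt{(F(w)-F^*)F(w)}$.

**Proof.** Write $b=b(w)$, $b^*=b(w^*)$ and $t=B(w-w^*)$. Since $b^*$ is a circulation, $\sum_eb^*_et_e=0$. The inequality $e^s-1-s\ge(e^{s/2}-1)^2$ gives

$$F(w)-F^*=\sum_eb^*_e(e^{t_e}-1-t_e)\ge\sum_e\big(\sqrt{b_e}-\sqrt{b_e^*}\big)^2 .$$

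Apply the Cauchy–Schwarz inequality, using $\sum_e(\sqrt{b_e}+\sqrt{b^*_e})^2\le4F(w)$. □

The *Newton step* at $w$ replaces $w$ by $w-u$, where $B^TDBu=B^Tb(w)$ and $D=\mathrm{diag}(b(w))$. Its region of quadratic convergence does not shrink as the weights spread out.

**Lemma 2.** *The Newton step satisfies $\mathrm{osc}(u)\le n-1$. If $\Delta=\mathrm{osc}(w-w^*)\le1$, then $\mathrm{osc}(w-u-w^*)\le n\Delta^2$.*

**Proof.** We claim that $B^TDBz=B^TDy$ implies $\mathrm{osc}(z)\le(n-1)\|y\|_\infty$. Otherwise the sorted coordinates of $z$ have a gap larger than $\|y\|_\infty$. The signed circulation $D(Bz-y)$ is then positive on every edge leaving the set above the gap and negative on every edge entering it, which is impossible.

Taking $y=\mathbf 1$ proves the first assertion. For the second, let $t=B(w-w^*)$. Then $B^Tb(w)=B^T(b(w)-b(w^*))=B^TD(\mathbf 1-e^{-t})$. So the claim applies to $z=w-u-w^*$ with $y_e=t_e-1+e^{-t_e}\in[0,\Delta^2]$. □

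## 3. Low Precision Balancing by Minimum Cost Flows.

A *small flow problem* asks for a minimum cost circulation and optimal integral vertex prices in a network with $O(m\log n)$ vertices and arcs, whose capacities and costs are integers of size $n^{O(1)}$. We use two known results.

* (Wice [26, Theorem 2.1].) A minimum cost flow problem with $n'$ vertices, $m'$ arcs and integral data of size at most $W$ can be solved, with integral prices certifying optimality, in expected time $O((n'+m')\log^{O(1)}(n'+W))$.
* (van den Brand et al. [5, Theorem 1.1].) For polynomially bounded integral data, an optimal flow can be found deterministically in time $(m')^{1+o(1)}$.

In the second case the prices cost one more call. Join a new source to every vertex of the residual network at zero cost, make all capacities equal to the number of vertices, and send one unit to each vertex at minimum cost. Every arc used is tight for the shortest path distances, so a search along these arcs finds the distances, which serve as prices.

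Both algorithms use words of polylogarithmic length. Hence a small flow problem costs $m\log^{O(1)}n$ expected bit operations, or $m^{1+o(1)}$ deterministic ones. From now on $\tilde O$ hides a fixed power of the logarithms of $n$ and of the number of digits in use.

**Lemma 3.** *Consider a multigraph with $O(m)$ vertices and edges. Let $\psi_e$ be convex piecewise linear functions with $O(m\log n)$ pieces in all. Suppose that their breakpoints and slopes, and the bounds of a given box, are integers of size $n^{O(1)}$. Then one small flow problem gives an integral vector that minimizes $\sum_e\psi_e((Bu)_e)$ over the real box.*

**Proof.** On a bounded interval, $\psi_e(t)$ is a constant plus a sum of terms $\gamma(\pm t-\kappa)_+$ with integers $\gamma\ge0$ and $\kappa$. Add a vertex $0$, and penalize each violation of a box constraint on $u_i-u_0$ by a term of the same form, with a coefficient larger than the sum of all the $\gamma$'s. Moving a violating coordinate to its bound strictly lowers the objective. Therefore every minimizer with $u_0=0$ lies in the box.

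The objective now has the form $\sum_a\gamma_a(u_{i(a)}-u_{j(a)}-\kappa_a)_+$. Its minimization is the linear programming dual of the circulation problem with capacities $\gamma_a$ and costs $\kappa_a$. □

**Lemma 4.** *Consider a multigraph with $O(m)$ vertices and edges. Let $1\le R\le N=n^{O(1)}$ be powers of two, with $N$ at least the number of edges. Let each $\phi_e$ be convex and $N$-Lipschitz on $[-6R,6R]$, and computable to any inverse polynomial accuracy in $\tilde O(1)$ operations. Then $O(\log n)$ small flow problems and $\tilde O(m)$ further operations give a vector with $O(\log n)$-digit entries that minimizes $\Phi(u)=\sum_e\phi_e((Bu)_e)$ over $[-R,R]^V$ to within $1/N$.*

**Proof.** Let $\tau=1/(64N^3)$. We keep $u$ on the grid of step $\tau$, starting from $u=0$. Put $\chi_e(t)=\phi_e((Bu)_e+t)-\phi_e((Bu)_e)$, and let $\psi_e$ interpolate $\chi_e$ linearly at the nodes $0,\pm\tau,\pm2\tau,\pm4\tau,\dots,\pm4R$. For $|t|\le4R$ we have

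$$\chi_e(t)\le\psi_e(t),\qquad \psi_e(t/2)\le\tfrac12\chi_e(t)+2N\tau .\tag{3.1}$$

The first inequality is convexity. For $|t|<2\tau$ the second follows from the Lipschitz bound. For $|t|\ge2\tau$ there is a node $t'$ between $t/2$ and $t$, and convexity gives $\psi_e(t/2)\le\frac{t}{2t'}\chi_e(t')\le\frac12\chi_e(t)$.

Approximate each slope of $\psi_e$ to within $\tau$ by a multiple of $\tau$, and take running maxima to keep the slopes nondecreasing. The resulting convex function $\hat\psi_e$, with $\hat\psi_e(0)=0$, is within $4N\tau$ of $\psi_e$. After rescaling, Lemma 3 gives a grid vector $z$ that minimizes $\sum_e\hat\psi_e((Bz)_e)$ subject to $u+z\in[-R,R]^V$.

Let $\bar u$ minimize $\Phi$ over the box. Comparing $z$ with $(\bar u-u)/2$ and using (3.1), we get

$$\Phi(u+z)-\Phi(\bar u)\le\tfrac12\big(\Phi(u)-\Phi(\bar u)\big)+10N^2\tau .$$

The initial gap is at most $2N^3$, and $20N^2\tau<1/(2N)$. So $O(\log N)$ repetitions suffice. □

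**Corollary 1.** *Suppose that $F(0)\le1$ and $n^{-O(1)}\le\eta<1$. Then $O(\log n)$ small flow problems and $\tilde O(m)$ further operations give a vector $u$ with $O(\log n)$-digit entries such that $\|u\|_\infty=O(n\log n)$ and $F(u)\le F^*+\eta$. It suffices to know each $\max\{c_e,-n^C\}$ to within $n^{-C}$, for a suitable constant $C$.*

**Proof.** Let $\Gamma=\ln(2/\eta)$. In the sorted list of coordinates of $w^*$, shrink every gap larger than $\Gamma$ to $\Gamma$. After a translation this gives $\bar u\in[0,n\Gamma]^V$. Each edge has either $(B\bar u)_e\le(Bw^*)_e$ or $(B\bar u)_e\le-\Gamma$. Hence $F(\bar u)\le F^*+\eta/2$.

Let $\theta(y)=e^y$ for $y\le1$, continued along its tangent for $y>1$. Apply Lemma 4 to $\phi_e(t)=\theta(c_e+t)$, with $n\Gamma\le R<2n\Gamma$ and $N\ge2/\eta$ large enough. Since $\theta\le\exp$, we obtain $\Phi(u)\le F^*+\eta<2$. No term of $\Phi(u)$ can then be on the tangent part, so $\Phi(u)=F(u)$. The last assertion holds because the $\phi_e$ are evaluated only on $[-6R,6R]$ and only to inverse polynomial accuracy. □

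The error in Corollary 1 is additive, so we also need a point where $F$ is within a polynomial factor of $F^*$. We find one by cost scaling, discarding edges to keep the numbers short.

**Theorem 2.** *Let $S\ge1$ be an integer. Suppose that $c\le0$ and that some directed cycle has mean weight at least $-2^S$. With $O(S)$ small flow problems and $\tilde O(mS)$ further operations we can find an integral vector $\pi$ and an integer $\lambda$ such that*

$$c+B\pi\le\lambda\mathbf 1,\qquad F^*\ge e^{\lambda-2}.$$

*These are bit operations if all $c_e\ge-2^S$ are given in binary, and real operations if the $c_e$ are arbitrary reals.*

**Proof.** For $s=S,S-1,\dots,0$ we arrange that $y=\lceil c/2^s\rceil+B\pi-\lambda\mathbf 1$ is nonpositive and has a cycle of mean at least $-1$. For $s=S$ take $\pi=0$ and $\lambda=0$. Call an edge *live* if $y_e\ge-3n$. Every edge of the cycle just mentioned is live.

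To pass to $s-1$, double $\pi$ and $\lambda$. This replaces $y$ by $y'=2y-\beta$, where $\beta_e\in\{0,1\}$ is the next binary digit of $|c_e|$. The largest mean of $y'$ over live cycles is $-\vartheta$ for some $\vartheta\in[0,3]$.

For $d\in\{0,1,2,3\}$, the system

$$y'_e+d+(Bu)_e\le0\qquad(e\text{ live})$$

is solvable if and only if $d\le\vartheta$. In that case shortest path distances give a solution in $[-3(n-1),0]^V$. Minimizing the sum of the violations over this box by Lemma 3, for each $d$, we find $d=\lfloor\vartheta\rfloor$ and an integral solution $u$.

Add $u$ to $\pi$ and subtract $d$ from $\lambda$. The new $y$ is nonpositive on the live edges and has a cycle of mean $d-\vartheta>-1$. On an edge that was not live, the new value is at most $2y_e+3n<y_e$. Such an edge remains negative and never becomes live again.

We may therefore store $y$ on live edges only, using $O(\log n)$ digits for each. We record the short increments $u$ and $d$, and assemble $\pi$ and $\lambda$ at the end by one pass with carries.

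At $s=0$ we have $c+B\pi\le\lambda\mathbf 1$, and some cycle has mean weight at least $\lambda-2$. For every $w$, some edge of that cycle has $b_e(w)\ge e^{\lambda-2}$. □

## 4. A Sensitivity Theorem for Successive Contractions.

One low precision solution locates only the largest entries of the balanced matrix. We freeze those entries and repeat at a smaller scale. The point of this section is that the errors are not amplified from one scale to the next.

Fix $\eta=(512\,mn^2)^{-2}$. A *sweep* starts with $w^0=0$ and the forest with no edges. The *clusters* of round $r$ are the components of the forest at the start of that round. Let $E_r$ be the set of edges joining different clusters, and put $F_r(w)=\sum_{e\in E_r}b_e(w)$. Call $w$ *admissible* in round $r$ if $w-w^{r-1}$ is constant on each cluster. Let $F_r^*$ be the minimum of $F_r$ over admissible vectors. This is a balancing problem on the strongly connected multigraph obtained by contracting the clusters.

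Round $r$ has two steps.

1. Choose an admissible $w^r$ and a number $\mu_r$, with $\mu_r\le\mu_{r-1}/2$ if $r>1$, such that
$$F_r^*\le\mu_r,\qquad F_r(w^r)\le F_r^*+\eta\mu_r .\tag{4.1}$$
2. Select a subset of $E_r$ that contains every edge with $b_e(w^r)\ge\mu_r/(8m)$ and no edge with $b_e(w^r)<\mu_r/(16m)$. Add selected edges to the forest for as long as this is possible without closing an undirected cycle.

No selected edge belongs to $E_{r+1}$, so

$$F_{r+1}(w^r)\le\mu_r/8.\tag{4.2}$$

**Theorem 3.** *Stop a sweep after round $t$. Put $w=w^t$, and let $T$ be any spanning tree containing the forest. Then*

$$F_r(w)\le F_r^*+2\eta\mu_r\le2\mu_r\qquad(r\le t),\tag{4.3}$$

*and every forest edge $k$ satisfies*

$$b_k(w)\ge\frac{\mu_t}{16m},\qquad |g_k(w)|\le\frac{b_k(w)}{8n^2}.\tag{4.4}$$

*In particular, if the forest is a spanning tree, then $\mathrm{osc}(w-w^*)\le1/(4n)$.*

**Proof.** Let $r<j\le t$. Round $j$ changes flows only on $E_j\subseteq E_r$, and $w^{j-1}$ is admissible in that round. Hence

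$$F_r(w^j)-F_r(w^{j-1})=F_j(w^j)-F_j(w^{j-1})\le\eta\mu_j .$$

Summing over $j$, and using (4.1) and $\sum_{j>r}\mu_j\le\mu_r$, gives (4.3).

Suppose that $k$ entered the forest in round $r$. Its flow does not change afterwards, so $b_k(w)\ge\mu_r/(16m)$. The clusters of round $r$ are subtrees of $T$ that do not contain $k$. Thus the fundamental cut of $k$ is a cut of the contracted graph of round $r$, and the optimal flow on that graph has net value zero across it. The final vector $w$ is admissible in round $r$. Applying Lemma 1 to the contracted graph and using (4.3), we get

$$|g_k(w)|\le2\sqrt{2\eta\mu_r\cdot2\mu_r}\le64m\sqrt\eta\;b_k(w)=\frac{b_k(w)}{8n^2}.$$

The last assertion follows from Theorem 1(ii). □

**Remark 1.** Suppose that a round finds an admissible $w^r$ with $F_r(w^r)\le(1+\eta)F_r^*$. By (4.2), the choice $\mu_r=F_r(w^r)$ meets the requirements of step 1. The edge of $E_r$ with the largest flow is then selected, so the forest grows. In particular, every unfinished sweep can be continued until its forest is a spanning tree.

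## 5. Laplacian Systems with Long Weights.

A Newton step is a Laplacian system. Spielman and Teng [24] solve such systems in a nearly linear number of arithmetic operations per digit of accuracy. We need the same bound in bit operations, when the weights themselves are long.

**Theorem 4.** *Let $q\ge\log_2n$ be an integer. Consider a connected multigraph with at most $n$ vertices, at most $m$ edges, and positive integer weights $d_e<2^q$. Put $D=\mathrm{diag}(d)$. Let $f$ be an integer vector with zero sum and $\|f\|_\infty<2^q$, and let $B^TDBu=f$. Then $O(q\log n)$ small flow problems and $\tilde O(mq)$ further bit operations give a vector $\hat u$ with $\mathrm{osc}(\hat u-u)\le2^{-q}$.*

The proof uses a change of coordinates and two lemmas. Let $h_e$ be the power of two with $h_e^2\le d_e<4h_e^2$. Let $T$ be a maximum spanning tree for the weights $h_e$, so that

$$P_{ek}\ne0\ \Longrightarrow\ h_e\le h_k.\tag{5.1}$$

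Put $\Sigma=\mathrm{diag}(h_k)_{k\in T}$, $Q=\mathrm{diag}(h)P\Sigma^{-1}$, $\Omega=\mathrm{diag}(d_e/h_e^2)$ and

$$H=Q^T\Omega Q=\Sigma^{-1}P^TDP\Sigma^{-1}.$$

The entries of $Q$ lie in $[-1,1]$, and its rows indexed by $T$ form an identity matrix. Therefore

$$I\preceq H\preceq4mnI.\tag{5.2}$$

Given an integer $\beta\ge\log_2n$, let *band* $j$ consist of the edges with $2^{j\beta}\le h_e<2^{(j+1)\beta}$. For each nonempty band $j$, let the *window* $W_j$ be the union of bands $j-1$, $j$ and $j+1$. Relative to $W_j$, call edges in higher bands *heavy* and edges in lower bands *light*.

Form a graph $G_j$ by contracting the heavy tree edges, keeping only the edges of $W_j$, and deleting isolated vertices. By (5.1), $T\cap W_j$ is a spanning forest of $G_j$. Its path matrix $P_j$ is the submatrix of $P$ with rows $W_j$ and columns $T\cap W_j$. The graphs $G_j$ have at most $3m$ edges in all. One union-find pass, in decreasing order of $h_e$, constructs them in $\tilde O(m)$ operations.

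**Lemma 5.** *If $x$ has $O(\beta)$-digit entries and $\|x\|_\infty\le2n$, then $Hx$ can be computed to within $n^{O(1)}2^{-\beta}$ in $\tilde O(m\beta)$ bit operations.*

**Proof.** In each row $e$ of $Q$, with $e$ in band $j$, replace the entries in columns outside $W_j$ by zero. By (5.1), any nonzero entry so removed lies in a heavy column, and so has absolute value at most $2^{-\beta}$. Also truncate $\Omega$ to $\beta$ digits after the point. The resulting error in $Hx$ is $n^{O(1)}2^{-\beta}$.

A product with $P_j$ is computed by summing along the forest from its roots and taking differences. A product with $P_j^T$ is computed by subtree sums. Both take a number of additions linear in $|W_j|$. The factors $h_e2^{-j\beta}$, $e\in W_j$, are powers of two between $2^{-\beta}$ and $2^{2\beta}$. So all numbers have $O(\beta)$ digits, and fast integer multiplication gives the bound. □

**Lemma 6.** *Given $r$ with $\|r\|_\infty\le1$, we can find $x$ with $O(\log n)$-digit entries and $\|Hx-r\|_\infty\le\frac14$, using $O(\log n)$ small flow problems and $\tilde O(m)$ further bit operations.*

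**Proof.** Take the least $\beta$ with $2^\beta\ge40mn^2$. Define $H_j$ from $G_j$ and its forest in the same way as $H$, so that $H_j\succeq I$. Let $r^{(j)}$ be the part of $r$ in band $j$. Let $x^{(j)}=H_j^{-1}r^{(j)}$, extended by zeros. We first show that

$$\Big\|H\sum_jx^{(j)}-r\Big\|_\infty\le5mn\,2^{-\beta}\|r\|_1\le\frac18 .\tag{5.3}$$

By linearity we may take $r$ to be the unit vector of a tree edge $k$ in band $j$. Put $s=\Sigma^{-1}x^{(j)}$. This is the vector of voltages on the forest edges when a current $h_k$ is sent between the ends of $k$ in the network $G_j$ with conductances $d_e$. An electrical flow is acyclic, so no edge of $G_j$ carries more than $h_k$. By the maximum principle, no edge has a voltage larger than that of $k$, which is at most $h_k/d_k\le1/h_k$.

For $l\in T$ we have

$$(Hx^{(j)})_l=h_l^{-1}\sum_eP_{el}\,d_e(Ps)_e .$$

There are three kinds of terms.

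* Heavy edges $e$ contribute nothing, because $(Ps)_e=0$ by (5.1).
* A light edge has $|(Ps)_e|\le n/h_k$. By (5.1) it contributes at most $4nh_e^2/(h_lh_k)\le4n2^{-\beta}$ in absolute value.
* The edges of $W_j$ together contribute exactly $r_l$ if $l\in W_j$, and nothing if $l$ is light. If $l$ is heavy, they contribute at most $mh_k/h_l\le m2^{-\beta}$ in absolute value.

This proves (5.3).

It remains to approximate the $x^{(j)}$. Each minimizes $\frac12x^TH_jx-(r^{(j)})^Tx$. Introduce potentials $u$ on $G_j$ by $x_k=h_k2^{-j\beta}(Bu)_k$. The function becomes

$$\sum_{e\in W_j}\tfrac12d_e2^{-2j\beta}(Bu)_e^2-\sum_{k\in T\cap W_j}r^{(j)}_kh_k2^{-j\beta}(Bu)_k .$$

Its coefficients are polynomially bounded. It has a minimizer with $\|u\|_\infty\le n^22^\beta$, since $\|x^{(j)}\|_2\le\sqrt n$.

Apply Lemma 4 to the disjoint union of the $G_j$. This reads only $O(\log n)$ leading digits of each $d_e$ and $r_k$. Since $H_j\succeq I$, and each coordinate lies in at most three windows, an objective error of $1/N$ gives $\sum_jx^{(j)}$ to within $\sqrt{6/N}$ in the Euclidean norm. By (5.2), a polynomial $N$ makes the additional residual at most $1/8$. □

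**Proof of Theorem 4.** Put $\epsilon_i=2^{-1-2^i}$, so that $\epsilon_0=\frac14$ and $\epsilon_{i+1}=2\epsilon_i^2$. We define procedures $\mathcal S_i$ that take $r$ with $\|r\|_\infty\le1$ and return $x$ with $\|Hx-r\|_\infty\le\epsilon_i$. By (5.2), any such $x$ has $\|x\|_2\le2\sqrt n$.

Lemma 6 provides $\mathcal S_0$. The procedure $\mathcal S_{i+1}$ is as follows.

1. Compute $x'=\mathcal S_i(r)$.
2. Using Lemma 5 with $\beta=O(2^i+\log n)$, compute $r'\in[-1,1]^T$ within $\epsilon_i$ of $(r-Hx')/\epsilon_i$ in each coordinate.
3. Return $x'+\epsilon_i\mathcal S_i(r')$.

The residual is at most $\epsilon_i(\epsilon_i+\epsilon_i)=\epsilon_{i+1}$. By induction, $\mathcal S_i$ reads and returns only $O(2^i+\log n)$ digits per coordinate. It calls $\mathcal S_0$ exactly $2^i$ times. Apart from the flow problems, its cost satisfies $C_{i+1}\le2C_i+\tilde O(m2^i)$, whence $C_i=\tilde O(m2^i)$.

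Finally, write $f=B_T^T\gamma$ by subtree sums, so that $\|\gamma\|_\infty\le4^q$. The given system is equivalent to $H(\Sigma B_Tu)=\Sigma^{-1}\gamma$. Apply $\mathcal S_i$ to $4^{-q}\Sigma^{-1}\gamma$, with $5q\le2^i<10q$. By (5.2) and $\Sigma\succeq I$, this gives $B_Tu$ to within $n2^{-3q}\le2^{-q}$ in the $\ell_1$ norm. Summing along $T$ gives $\hat u$. □

## 6. Complexity of the Matrix Balancing Problem.

**Theorem 5.** *Let $A$ be a nonnegative matrix with zero diagonal and $G_A$ strongly connected, given in floating point as in Section 1. Let $\varepsilon\in(0,1)$. A deterministic algorithm solves $O(L\log n\log L)$ small flow problems, performs $\tilde O(mL)$ further bit operations, and returns a vector with $O(L)$-digit entries whose matrix $X$ satisfies*

$$\|XAX^{-1}\mathbf 1-X^{-1}A^TX\mathbf 1\|_1\le\varepsilon\min\{\mathbf 1^TXAX^{-1}\mathbf 1,\ \sigma\}.$$

*The total cost is $mL\log^{O(1)}(nL)$ expected bit operations using* [26], *or $m^{1+o(1)}L\log^{O(1)}L$ deterministic bit operations using* [5].

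**Proof.** We use the fact that $\exp$ and $\ln$ can be evaluated to $q$ digits in $q\log^{O(1)}q$ bit operations [6].

*Step 1: removing the exponents.* Compute $O(L)$-digit numbers $c_e\le0$ within $\varepsilon/(16n)$ of $\ln(a_e/2)$. Apply Theorem 2 with $S=O(L)$, and replace $c$ by $c+B\pi-\lambda\mathbf 1$. From now on $b$ and $F$ refer to these weights. Thus

$$F(0)\le m,\qquad F^*\ge e^{-2}>\tfrac18 .$$

*Step 2: the sweep.* Run a sweep with $\mu_r=m2^{1-r}$. By (4.2), $F_r(w^{r-1})\le\mu_r$. So Corollary 1, applied to the contracted graph with flows $b_e(w^{r-1})/\mu_r$, achieves (4.1). Stop after the first round $t$ in which either the forest becomes a spanning tree or $\mu_t\le\varepsilon/(32n)$. Then $t=O(L)$ and $\mu_t\ge\varepsilon/(64n)$.

Every $w^r$ has entries of size $O(Ln\log n)$, with $O(\log n)$ digits after the point. By the last assertion of Corollary 1, the whole sweep can work with short copies of the numbers $\max\{c_e,-n^{C'}L\}$, for a constant $C'$. These copies also suffice for selecting edges, because the two selection thresholds differ by a factor of two. Each round therefore costs $O(\log n)$ small flow problems and $\tilde O(m)$ bit operations.

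*Step 3: fixing the unresolved edges.* Let $w=w^t$, and let $T_0$ be the forest. Extend it to a spanning tree $T=T_0\cup T_1$. Let $G'$ be obtained by contracting the edges of $T_1$ and deleting loops, with weights $c+Bw$. We regard vectors on $G'$ as vectors on $V$.

The set $T_0$ is a spanning tree of $G'$, and its edges have the same fundamental cuts as in $T$. By (4.4) and Theorem 1(ii), the minimizer $z^*$ for $G'$ has $\mathrm{osc}(z^*)\le1/(4n)$.

At $w+z^*$ we have $g_k=0$ for all $k\in T_0$. The fundamental cut of an edge $k\in T_1$ contains only edges of $E_{t+1}$. So (4.2) gives $|g_k|\le e^{1/(4n)}\mu_t/8\le\mu_t/4$. If $T_1\neq\emptyset$, then $\mu_t\le\varepsilon/(32n)$. In either case (2.1) gives

$$\|\nabla F(w+z^*)\|_1\le\frac{\varepsilon}{64}\le\frac\varepsilon8F(w+z^*).\tag{6.1}$$

*Step 4: Newton's method on $G'$.* Start from $z=0$. We compute each Newton step with an error of oscillation at most $\xi=\varepsilon/(32n)$. By Lemma 2, $\Delta=\mathrm{osc}(z-z^*)$ is then replaced by at most $n\Delta^2+\xi\le2\max\{n\Delta^2,\xi\}$.

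Initially $2n\Delta\le\frac12$. Hence $\Delta\le1/(4n)$ throughout, and $2n\Delta$ is at least squared in each step until $\Delta\le2\xi$. After that, $\Delta$ stays at most $2\xi$. So $O(\log L)$ steps give $\Delta\le\varepsilon/16$.

Consider one step, and set the potential of one vertex to zero. Since $\mathrm{osc}(z)\le1/(2n)$, by (4.3) and (4.4) all current flows $b_e$ are at most $3m$, and those on $T_0$ are at least $\rho=\mu_t/(32m)$. The Laplacian with that vertex removed therefore has least eigenvalue at least $\rho/n^2$.

Round each $b_e$ up to a multiple $\hat b_e$ of $2^{-q}$, with error at most $2^{1-q}$. This does not decrease the least eigenvalue. Let $u$ and $\hat u$ be the Newton steps defined by $b$ and $\hat b$, and let $D$ and $\hat D$ be the corresponding diagonal matrices. Then

$$B^T\hat DB(\hat u-u)=B^T(\hat D-D)(\mathbf 1-Bu).$$

By Lemma 2 the right side has norm at most $4mn2^{-q}$. Thus $\|\hat u-u\|_2\le4mn^32^{-q}/\rho$, which is at most $\xi/4$ for a suitable $q=O(L)$. Theorem 4, applied to the integer weights $2^q\hat b_e$ with $O(L)$ digits of accuracy, gives $\hat u$ to within $\xi/4$ in oscillation. We round the result to $O(L)$ digits. The step costs $O(L\log n)$ small flow problems and $\tilde O(mL)$ bit operations.

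*Step 5: the error.* Return $\pi+w+z$, and write $\bar F=F(w+z^*)$. Apart from the common factor $2e^\lambda$, the entries of $XAX^{-1}$ are within a factor $e^{\varepsilon/8}$ of the numbers $b_e(w+z^*)$. By (6.1), their imbalance in the $\ell_1$ norm is at most

$$\Big(\frac\varepsilon8+2(e^{\varepsilon/8}-1)\Big)\bar F\le0.4\,\varepsilon\bar F .$$

Their sum is at least $e^{-1/8}\bar F$. The ratio of the imbalance to the sum is therefore at most $\varepsilon/2$.

By (4.3), $\bar F\le F(w)\le(1+16\eta m)F^*$. Also $2e^\lambda F^*\le e^{1/16}\sigma$, by comparison with the unscaled matrix. Hence $\mathbf 1^TXAX^{-1}\mathbf 1\le2\sigma$, which gives the absolute bound. Adding the costs of Steps 1, 2 and 4 completes the proof. □

The same output has small forward error once $\varepsilon$ is small enough for the large entries to connect the graph.

**Corollary 2.** *Suppose that the entries of $X^*A(X^*)^{-1}$ that are at least $\varepsilon$ times the sum of all its entries connect $V$, with directions ignored. Then the output of Theorem 5 has forward error at most $\varepsilon$.*

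**Proof.** By Theorem 1(i), the rounding in Step 1 moves the minimizer by at most $\varepsilon/16$ in oscillation. It changes each balanced entry by a factor of at most $e^{1/16}$. So it suffices to show that $T_1$ is empty, since $w+z^*$ is then the exact minimizer $w^*$ for the rounded weights.

Suppose that $T_1$ is not empty. Then $\mu_t\le\varepsilon/64$. Continue the sweep as in Remark 1. Theorem 3, applied to the completed sweep, gives $F_t(w^*)\le2e^{1/8}\mu_t<\varepsilon/20$. But $E_t$ contains a cut. By hypothesis it therefore contains an edge with $b_e(w^*)\ge e^{-1/8}\varepsilon F^*>\varepsilon/10$, a contradiction. □

We next show that the product $mL$ cannot be improved. Fix any connected bipartite graph on $n\ge4$ vertices, with $m/2$ edges and sides $V_1,V_2$, and fix an integer $K\ge1$. For each edge $\{i,j\}$ with $i\in V_1$, put

$$a_{ij}=1,\qquad a_{ji}=2^{-2K}.\tag{6.2}$$

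Let the mantissas be written with at least $\log_2\frac1\varepsilon$ digits.

**Theorem 6.** *Let $\varepsilon\le n^{-6}$. An algorithm, deterministic or randomized, whose output has relative error at most $\varepsilon$ on every input must read $\Omega(mL)$ digits of the matrix* (6.2).

**Proof.** Let $X$ be an output. The positive entries of $2^KXAX^{-1}$ have the form $b_{ij}=e^{z_i-z_j}$ for some $z$. Let $F$ be their sum.

If $z_i>z_j$ on an edge, consider a level set of $z$ that separates $i$ from $j$. Every pair of opposite arcs crossing it contributes positively to its net outflow. Hence $2\sinh|z_i-z_j|\le\sqrt n\,\varepsilon F$ on every edge. Since $\cosh s\le1+\sinh|s|$, we get $F\le m+\frac m2\sqrt n\,\varepsilon F$, and so $F\le2m$. It follows that $2\sinh|z_i-z_j|\le1$, and every $b_e\ge\frac12$.

Suppose that $X$ still has relative error at most $\varepsilon$ after one entry $a_e$ is multiplied by $\theta>0$. Subtracting the two imbalance vectors gives

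$$\sqrt2\,|\theta-1|\,b_e\le\varepsilon\big(2F+|\theta-1|\,b_e\big).$$

Thus $|\theta-1|\le8m\varepsilon\le\sqrt\varepsilon$.

This inequality fails if we change one of the first $\lfloor\frac12\log_2\frac1\varepsilon\rfloor-1$ fractional digits of any mantissa. It also fails if we change a non-leading digit of any of the $m/2$ exponents equal to $2K$. A run that did not read such a digit would give the same output on the changed input, and would err there. So every run reads $\Omega(m\log\frac1\varepsilon+m\log K)$ digits. Since $\log_2\frac1v\le2K+\log_2m$ and $\varepsilon\le n^{-6}$, this is $\Omega(mL)$. □

Our last theorem counts exact real operations $+,-,\times,\div,\exp,\ln$ and comparisons, together with operations on $O(\log n)$-bit integers. It is not a bound on bit operations.

**Theorem 7.** *Let $A$ be any real nonnegative matrix with zero diagonal and $G_A$ strongly connected, and let $\varepsilon\in(0,1)$. A matrix $X$ with forward error at most $\varepsilon$ can be computed in*

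$$mn\log^{O(1)}n+O\big(n^\omega\log\log\tfrac4\varepsilon\big)$$

*expected operations. Deterministically, the same holds with $m^{1+o(1)}n$ in place of the first term.*

**Proof.** There are potentials after which, for every nonempty proper vertex set, the largest weight leaving the set equals the largest weight entering it [23]. They can be found in $O(mn+n^2\log n)$ operations [27]. Apply them to $c=\ln a$. Every ratio in Theorem 1(i), at $w=0$, then lies in $[1/m,m]$. Hence $\mathrm{osc}(w^*)\le K$, where $K=n\ln m$.

Moreover, every edge $e=(i,j)$ lies on a directed cycle whose weights are all at least $c_e$. Otherwise the set reachable from $j$ along such edges would be entered by $e$ and left only by edges of smaller weight.

Run a sweep as in Remark 1 until the forest is a spanning tree. This takes at most $n-1$ rounds. We show that each round needs only $O(\log n)$ small flow problems.

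In round $r$, shift $w^{r-1}$ on each cluster so that one vertex of the cluster has potential zero. Call the resulting admissible vector $o$. The sweep performed so far can be completed, by Remark 1, and a completion does not alter differences within the present clusters. Theorem 3 therefore gives $\|o\|_\infty\le K+1$.

Let $e\in E_r$ have the largest weight under $c+Bo$, and call that weight $M$. The cycle through $e$ found above becomes a nonempty closed walk in the contracted graph. All its weights under $c+Bo$ are at least $M-4(K+1)$. So Theorem 2 applies to the contracted graph, with weights $c+Bo-M\mathbf 1$ and $S=O(\log n)$. It gives an admissible vector at which $F_r\le8mF_r^*$.

Divide all flows by the value of $F_r$ at that vector, and apply Corollary 1 with accuracy $\eta/(8m)$. This gives $F_r(w^r)\le(1+\eta)F_r^*$, as required. All rounding in these steps concerns polynomially bounded numbers and inverse polynomial accuracy, so it can be done by bisection.

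The sweep thus uses $O(n\log n)$ small flow problems and $mn\log^{O(1)}n$ further operations. By Theorem 3 it ends with $\Delta=\mathrm{osc}(w-w^*)\le1/(4n)$. By Lemma 2, each exact Newton step then at least squares $n\Delta$, so $O(\log\log\frac4\varepsilon)$ steps suffice. Each step evaluates $m$ exponentials and solves a positive definite system of order $n-1$, which takes $O(n^\omega)$ operations by block elimination. □
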